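# Score estimation of the monotone partially linear index model: a short proof by level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Xu and Otsu (2020) that the score estimator for the monotone partially linear single index model exists with probability approaching one, is $\sqrt n$-consistent, and is asymptotically normal. We use their assumptions together with regularity conditions that they leave implicit: a regular parametrization, an atomless index, a link with bounded derivative, and a uniform bound on the variation of the covariate regressions. The estimator is sought in a sufficiently small ball around the true parameter, or in the whole ball of their assumptions if their identification condition also holds in expectation. One identity for the level sets of the isotonic fit bounds all the remainder terms. The proof needs no convergence rate for the isotonic estimator and no bracketing entropy, and a finite error variance replaces their exponential moment condition.

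## 1 Introduction

We consider the monotone partially linear single index model

$$Y=X'\beta_0+\psi_0(Z'\alpha_0)+\epsilon,\qquad E[\epsilon|X,Z]=0,\tag{1}$$

with covariates $X\in\mathcal X\subset\mathbb R^k$ and $Z\in\mathcal Z\subset\mathbb R^d$, $d\ge2$, a unit vector $\alpha_0$, and an unknown nondecreasing link $\psi_0$.

Without the shape restriction, this model goes back to Carroll *et al.* (1997) and is usually estimated by smoothing. Monotonicity allows the smoother to be replaced by isotonic regression, which has no bandwidth. Groeneboom and Hendrickx (2018), for current status data, and Balabdaoui, Groeneboom and Hendrickx (2019) (BGH hereafter), for the single index model, obtained asymptotically normal estimators by inserting the isotonic fit into a score equation. Xu and Otsu (2020) (XO hereafter) carried the method over to (1). Xu (2021) treats more general moment conditions.

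The proofs in BGH and XO have four ingredients:

1. an $L_2$ rate $n^{-1/3}\log n$ for the isotonic fit, uniform in the parameter;
2. an $O_p(\log n)$ bound on the supremum of the fit;
3. a data-dependent step function that approximates the regression of the covariates on the index;
4. bracketing entropy bounds for the resulting remainder terms.

Balabdaoui and Groeneboom (2021) shorten the single index argument by minimizing the norm of the score, but they still rely on the rate and the step function.

We prove the main theorem of XO, their Theorem 1, without any of the four. We compare each level set of the isotonic fit with the corresponding level set of its population version. The first-order conditions of least squares then give an exact identity, which bounds all remainders by empirical averages of centered variables over intervals of the index. The only empirical process theory needed is the Donsker theorem for half-spaces and its standard permanence properties. As in XO, the result is local. Section 2.2 states the parameter set and the regularity conditions that we make explicit. We do not revisit the efficient estimator or the bootstrap of XO.

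Several ideas come from earlier work. Centering the covariates at their conditional mean given the index is taken from Groeneboom and Hendrickx (2018), BGH and XO. Proving existence by smoothing and Brouwer's theorem also follows the first two of these papers. The first-order conditions are classical, and the passage to level sets is in the spirit of Groeneboom's switch relation (see Groeneboom and Jongbloed, 2014). Our bound on cumulative residuals is of the type introduced by Kiefer and Wolfowitz (1976). Durot and Lopuhaä (2014) give general versions with rates, and Beare and Fang (2017) give a rate-free version for strictly concave distribution functions. Jankowski (2014) and Söhl (2015) prove related results for linear functionals of the Grenander estimator. Our contribution is to obtain that bound, the control of the extreme fitted values, and the consistency of the level sets from a single identity, uniformly in the parameter.

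Section 2 defines the estimator and states the theorem. Appendix A contains the proof.

## 2 Main results

### 2.1 Estimation method

Let $\{Y_i,X_i,Z_i\}_{i=1}^n$ be an i.i.d. sample from (1). Parametrize the unit sphere near $\alpha_0$ by $\alpha=\mathbb S(\gamma)$, $\gamma\in\mathbb R^{d-1}$, with Jacobian $\mathbb J(\gamma)$ and $\alpha_0=\mathbb S(\gamma_0)$. For $\theta=(\beta',\gamma')'$ write

$$W=\begin{pmatrix}X\\ Z\end{pmatrix},\qquad U_\theta=Z'\mathbb S(\gamma),\qquad T_\theta=\begin{bmatrix}\mathbb I_k&0\\0&\mathbb J(\gamma)'\end{bmatrix}.$$

The link is profiled out by

$$\hat\psi_{n\theta}\in\arg\min_{\psi\ \text{nondecreasing}}\ \sum_{i=1}^n\{Y_i-X_i'\beta-\psi(U_{\theta,i})\}^2,\tag{2}$$

and the score is

$$\phi_n(\theta)=T_\theta\,\frac1n\sum_{i=1}^nW_i\{Y_i-X_i'\beta-\hat\psi_{n\theta}(U_{\theta,i})\}.\tag{3}$$

Since $\phi_n$ is discontinuous, XO define $\hat\theta$ as a *zero-crossing* of $\phi_n$ in the parameter set $\Theta$. This means that, on every neighborhood of $\hat\theta$ in $\Theta$, each coordinate of $\phi_n$ takes both a nonnegative and a nonpositive value.

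### 2.2 Asymptotic properties of estimator

Let $\mathcal B(a,r)$ be the closed Euclidean ball, and let $I_\theta=\{z'\mathbb S(\gamma):z\in\mathcal Z\}$. Define

$$\psi_\theta(u)=E[Y-X'\beta|U_\theta=u],\qquad m_\theta(u)=E[W|U_\theta=u],\qquad V_\theta=W-m_\theta(U_\theta),$$

$$c_\theta=\mathrm{Cov}\big[(\beta_0-\beta)'X+U_0-U_\theta,\ (\beta_0-\beta)'X+\psi_0(U_0)\,\big|\,U_\theta\big].$$

A subscript $0$ on $U,T,V$ or $I$ means $\theta=\theta_0$. Let $\dot V$ be $V_0$ with its last $d$ coordinates multiplied by $\psi_0'(U_0)$, and put $B=T_0E[V_0\dot V']T_0'$.

**Assumption.** *For some $\delta_0>0$ and all $\theta\in\mathcal B(\theta_0,\delta_0)$:*

**A1** *$\mathcal X$ and $\mathcal Z$ are convex, have interior points, and lie within distance $R$ of the origin.*

**A2** *$|\psi_0(z'\alpha)|\le K_0$ for all $z\in\mathcal Z$ and all unit vectors $\alpha$.*

**A3** *$\psi_\theta$ is nondecreasing on $I_\theta$.*

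**A4** *$m_\theta$ is bounded and of bounded variation on $I_\theta$.*

**A5** *$E[\epsilon^2]<\infty$.*

**A6** *If $\theta\ne\theta_0$, then $c_\theta\neq0$ with probability one.*

**A7** *$B$ is nonsingular.*

These are the assumptions of XO, with two relaxations. Their A5 bounds conditional moments of every order, and their A7 requires a second matrix to be nonsingular. We also state four conditions that are implicit in their setting or their proof.

**Assumption R.** *On $\mathcal B(\theta_0,\delta_0)$: (i) $\mathbb S$ is continuously differentiable and $\mathbb J$ has rank $d-1$; (ii) $U_\theta$ has no atoms; (iii) $\psi_0$ has a bounded derivative on the interior of $I_0$; (iv) the bounds in A4 do not depend on $\theta$.*

Part (i) describes the parametrizations of BGH (Section 4.1), which XO adopt. Part (ii) is weaker than the density assumption in Proposition 4 of BGH, which XO apply. The derivative in (iii) appears in A7, and XO use its boundedness to obtain their equation (21). Part (iv) is used in their equation (22) and their Lemma 1.

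**Theorem 1.** *Suppose A1–A7 and R hold. Let $\Theta=\mathcal B(\theta_0,\delta)$ with $0<\delta\le\delta_0$, and suppose that either*

*(a) $\delta$ is below a positive constant that depends only on the distribution of the data and on $\mathbb S$, or*

*(b) $E[c_\theta]\neq0$ for all $\theta\in\Theta\setminus\{\theta_0\}$.*

*Then $\phi_n$ has a zero-crossing in $\Theta$ with probability approaching one. Every choice $\hat\theta$ of zero-crossing satisfies $\hat\theta\overset p\to\theta_0$ and*

$$\sqrt n(\hat\theta-\theta_0)=B^{-1}T_0\frac1{\sqrt n}\sum_{i=1}^nV_{0,i}\epsilon_i+o_p(1)\overset d\to N(0,\Pi),\tag{4}$$

*where $\Pi=B^{-1}T_0\Sigma T_0'(B^{-1})'$ and $\Sigma=\mathrm{Var}(V_0\epsilon)$.*

**Remark 1.** [Comparison with the statement in XO] XO assume only that some radius $\delta_0$ exists, and all assumptions survive when it is decreased. Case (a) therefore adds no restriction on the distribution. It also shows that, for any $\delta\le\delta_0$, a consistent choice of zero-crossing exists and every consistent choice satisfies (4).

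To exclude distant zero-crossings, XO pass from A6 to $E[c_\theta]\ne0$, which is case (b). This step is valid when $c_\theta$ has constant sign, as it does when there is no linear part. The sign is not evident in general, so we state (b) separately. If neither (a) nor (b) holds, we make no claim about distant zero-crossings.

**Remark 2.** [Technical intuition] A level set of $\hat\psi_{n\theta}$ and the corresponding level set of $\psi_\theta$ differ by an interval of the index. Lemma 1 bounds the effect of estimating the link by averages of centered variables over such intervals. These averages are $O_p(n^{-1/2})$, which gives $\sqrt n$-consistency. Inserted into the same identity, this bound shows that the intervals have vanishing probability near $\theta_0$. The averages are therefore $o_p(n^{-1/2})$, which gives normality.

## A Proof of Theorem 1

**Notation.** Let $P$ be the law of one observation, $\mathbb P_n$ the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|_2$ the $L_2(P)$ norm. Constants $C$ do not depend on $n$, $\theta$ or the sample. Probabilities are outer probabilities where necessary.

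The constant $K=K_0+R\delta_0$ bounds $|E[Y-X'\beta|X,Z]|$. We may thus take $\psi_\theta$ nondecreasing on all of $\mathbb R$, with $|\psi_\theta|\le K$. We continue $m_\theta$ and $\psi_0$ by their limiting values outside the interiors of $I_\theta$ and $I_0$. By R(ii) this does not affect the model or the assumptions, and $\psi_0$ becomes Lipschitz on $\mathbb R$. Put

$$e_\theta=Y-X'\beta-\psi_\theta(U_\theta),\qquad \hat e_\theta=Y-X'\beta-\hat\psi_{n\theta}(U_\theta),\qquad \phi(\theta)=T_\theta P(V_\theta e_\theta).$$

Both $e_\theta$ and $V_\theta$ have mean zero given $U_\theta$. Moreover $|e_\theta|\le|Y|+C$, $\|V_\theta\|\le C$ and $E[Y^2]<\infty$.

A *half-line* is a set of the form $(t,\infty)$, $[t,\infty)$, $\emptyset$ or $\mathbb R$. A pair $(s,H)$ of a level $s\in[-K,K]$ and a half-line $H$ is *admissible* if $\psi_\theta\ge s$ on $H$ and $\psi_\theta\le s$ off $H$. Every half-line belongs to an admissible pair, because $\psi_\theta$ is monotone. To each admissible pair we attach

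$$D=1\{\hat\psi_{n\theta}(U_\theta)>s\}-1\{U_\theta\in H\},\tag{5}$$

and we set

$$\omega_n(\theta)=\sup_{(s,H)\text{ admissible}}\big\{|\mathbb P_n(De_\theta)|+\|\mathbb P_n(DV_\theta)\|\big\}.$$

Lemmas 1–3 are proved in Section A.3, independently of Sections A.1 and A.2.

### A.1 Proof of existence and consistency

**Step 1: Approximate $\phi_n$ by $\phi$.** Lemma 1 gives

$$\big\|\phi_n(\theta)-\phi(\theta)-n^{-1/2}T_\theta\mathbb G_n(V_\theta e_\theta)\big\|\le C\omega_n(\theta).\tag{6}$$

For a given sample, $D$ is a function of $U_\theta$, so $P(De_\theta)=0$ and $P(DV_\theta)=0$. Hence

$$\sqrt n\,\omega_n(\theta)=\sup_{(s,H)\text{ admissible}}\big\{|\mathbb G_n(De_\theta)|+\|\mathbb G_n(DV_\theta)\|\big\}.\tag{7}$$

By Lemma 2(a),

$$\sup_\Theta\omega_n=O_p(n^{-1/2}),\qquad\sup_\Theta\|\phi_n-\phi\|=O_p(n^{-1/2}).\tag{8}$$

**Step 2: Existence.** By Lemma 3(b), we can fix $r\in(0,\delta/2)$ such that $\|t+B^{-1}\phi(t)-\theta_0\|\le r/2$ for all $t\in\mathcal B(\theta_0,2r)$. By (8), with probability approaching one, the map $t\mapsto t+B^{-1}\phi_n(t)$ sends $\mathcal B(\theta_0,2r)$ into $\mathcal B(\theta_0,r)$. We work on this event.

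The function $\phi_n$ is Borel, since it is continuous on each of the finitely many sets where the ordering of the $U_{\theta,i}$, with ties, is fixed. For $0<h<r$, let $\phi_n^h(\theta)$ be the average of $\phi_n$ over $\mathcal B(\theta,h)$. Then $\theta\mapsto\theta+B^{-1}\phi_n^h(\theta)$ is continuous and, by convexity, maps $\mathcal B(\theta_0,r)$ into itself. Brouwer's theorem gives $\theta_h$ with $\phi_n^h(\theta_h)=0$. Each coordinate of $\phi_n$ thus takes a nonnegative and a nonpositive value on $\mathcal B(\theta_h,h)$. Any limit point of $\theta_h$ as $h\to0$ is a zero-crossing.

**Step 3: Identification.** We claim that, for some $c>0$,

$$\|\phi(\theta)\|\ge c\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta.\tag{9}$$

This holds near $\theta_0$ by Lemma 3(b) and A7, which settles case (a). In case (b), continuity and compactness leave us to show that $\phi$ has no other zero.

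Suppose $\phi(\theta)=0$, and split $v=P(V_\theta e_\theta)$ into blocks $v_X$ and $v_Z$. Then $v_X=0$ and $\mathbb J(\gamma)'v_Z=0$. Also $\mathbb S(\gamma)'v_Z=0$, because $\mathbb S(\gamma)'(Z-E[Z|U_\theta])=0$. The columns of $\mathbb J(\gamma)$ span $\mathbb S(\gamma)^\perp$, so $v=0$. Therefore

$$E[c_\theta]=(\beta_0-\beta)'v_X+\{\alpha_0-\mathbb S(\gamma)\}'v_Z=0,$$

and (b) forces $\theta=\theta_0$.

**Step 4: Consistency.** The definition of a zero-crossing has the following consequence.

> (Z) If $f$ is continuous and $\|\phi_n-f\|\le\eta$ near a zero-crossing $\hat\theta$, then every coordinate of $f(\hat\theta)$ lies in $[-\eta,\eta]$.

Otherwise some coordinate of $\phi_n$ would have a constant strict sign near $\hat\theta$. Taking $f=\phi$ and using (8), we get $\phi(\hat\theta)=O_p(n^{-1/2})$. By (9), $\hat\theta-\theta_0=O_p(n^{-1/2})$.

### A.2 Proof of asymptotic normality

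Let $\Theta_n=\Theta\cap\mathcal B(\theta_0,n^{-1/4})$.

**Step 1: Show that $\psi_0(U_0)$ has no atoms.** Suppose it has one. Since $\psi_0$ is monotone and $U_0$ has no atoms, there are $a<b$ and $\eta>0$ such that $P\{U_0\in[a,b]\}>0$ and $\psi_0$ is constant on $[a-2\eta,b+2\eta]$. Take $\beta=\beta_0$ and $\gamma\neq\gamma_0$ so close to $\gamma_0$ that $|U_\theta-U_0|\le\eta$. The event $\{U_\theta\in[a-\eta,b+\eta]\}$ has positive probability, and $\psi_0(U_0)$ is constant on it. Hence $c_\theta=0$ on this event, contrary to A6.

**Step 2: Show $\sup_{\Theta_n}\omega_n=o_p(n^{-1/2})$.** Let $\theta\in\Theta_n$ and let $(s,H)$ be admissible. By (12), (8) and Lemma 2(a),

$$P\big(|D|\,|\psi_\theta(U_\theta)-s|\big)\le\omega_n(\theta)+O_p(n^{-1/2})=O_p(n^{-1/2}),$$

uniformly in $\theta$, $s$ and $H$. Split according to whether $|\psi_\theta(U_\theta)-s|$ exceeds $n^{-1/4}$. Lemma 3(a) then gives

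$$P|D|\le\sup_tP\{|\psi_0(U_0)-t|\le Cn^{-1/4}\}+n^{1/4}O_p(n^{-1/2}).\tag{10}$$

The right side is $o_p(1)$, because the distribution function of $\psi_0(U_0)$ is uniformly continuous by Step 1. Since $e_\theta$ and $V_\theta$ have a common square-integrable envelope, $\|De_\theta\|_2$ and $\|DV_\theta\|_2$ are uniformly $o_p(1)$. The claim follows from (7) and Lemma 2(b) with $g=0$.

**Step 3: Conclusion.** By Lemma 3(a) and dominated convergence, $\|V_\theta e_\theta-V_0\epsilon\|_2\to0$ as $\theta\to\theta_0$. Also $T_\theta\to T_0$ and $P(V_0\epsilon)=0$. Thus (6), Step 2 and Lemma 2 yield

$$\sup_{\theta\in\Theta_n}\|\phi_n(\theta)-\phi(\theta)-T_0\mathbb P_n(V_0\epsilon)\|=o_p(n^{-1/2}).\tag{11}$$

With probability approaching one, $\hat\theta$ is interior to $\Theta_n$. Apply (Z) with $f=\phi+T_0\mathbb P_n(V_0\epsilon)$, and then Lemma 3(b) with $\hat\theta-\theta_0=O_p(n^{-1/2})$. This gives

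$$-B(\hat\theta-\theta_0)+T_0\mathbb P_n(V_0\epsilon)=o_p(n^{-1/2}).$$

Now (4) follows from A7 and the central limit theorem. $\square$

### A.3 Lemmas

#### A.3.1 Lemma for the isotonic fit

This lemma is deterministic. We fix the sample and $\theta$, drop the subscripts, and write $\psi,\hat\psi,m$ for $\psi_\theta(U_\theta),\hat\psi_{n\theta}(U_\theta),m_\theta(U_\theta)$.

**Lemma 1.** *For every admissible pair $(s,H)$,*

$$\big|\mathbb P_n(1\{U\in H\}\hat e)\big|+\mathbb P_n\big(|D|\,|\hat\psi-s|\big)+\mathbb P_n\big(|D|\,|\psi-s|\big)=\mathbb P_n(De).\tag{12}$$

*In particular, each term on the left is at most $\omega_n$. Moreover,*

$$\|\mathbb P_n(W\hat e)-\mathbb P_n(Ve)\|\le C\omega_n.\tag{13}$$

*Proof.* The fit remains nondecreasing at the sample points if we add $t1\{U\in H\}$ with $t>0$. It also remains so if we add $t1\{\hat\psi>s\}$ with small $t$ of either sign. Differentiating the criterion (2) at $t=0$ gives

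$$\mathbb P_n(1\{U\in H\}\hat e)\le0,\qquad\mathbb P_n(1\{\hat\psi>s\}\hat e)=0.$$

Hence $\mathbb P_n(D\hat e)$ equals the first term of (12). Where $D=1$ we have $\psi\le s<\hat\psi$, and where $D=-1$ we have $\hat\psi\le s\le\psi$. Thus

$$D(\hat\psi-\psi)=|D|\,|\hat\psi-s|+|D|\,|\psi-s|.$$

Since $e=\hat e+(\hat\psi-\psi)$, this proves (12).

For (13), write

$$\mathbb P_n(W\hat e)-\mathbb P_n(Ve)=\mathbb P_n(m\hat e)-\mathbb P_n\{V(\hat\psi-\psi)\}.$$

Let $u_1<\dots<u_N$ be the distinct sample values of $U$. On the sample, $m=\sum_ja_j1\{U\ge u_j\}$, where $a_1=m_\theta(u_1)$ and $a_j=m_\theta(u_j)-m_\theta(u_{j-1})$ for $j\geq2$. By A4 and R(iv), $\sum_j\|a_j\|\le C$. The first term of (12) therefore gives $\|\mathbb P_n(m\hat e)\|\le C\omega_n$.

Next, let $D_s$ be the function (5) for the admissible pair $(s,\{u:\psi_\theta(u)>s\})$. Since $|\psi|\le K$,

$$\hat\psi-\psi=\int_{-K}^KD_s\,ds+(\hat\psi-K)_+-(-K-\hat\psi)_+.$$

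The two positive parts are equal to $|D|\,|\hat\psi-s|$ for the admissible pairs $(K,\emptyset)$ and $(-K,\mathbb R)$. By (12), each has empirical mean at most $\omega_n$. Since $\|\mathbb P_n(VD_s)\|\le\omega_n$ and $\|V\|\le C$, we obtain $\|\mathbb P_n\{V(\hat\psi-\psi)\}\|\le(2K+2C)\omega_n$. $\square$

#### A.3.2 Lemma for the empirical process

Let $\mathcal F$ consist of the coordinates of

$$V_\theta e_\theta,\qquad De_\theta,\qquad DV_\theta,\qquad |D|\,|\psi_\theta(U_\theta)-s|,$$

where $\theta\in\Theta$, $|s|\le K$, and $D=1\{U_\theta\in H_1\}-1\{U_\theta\in H_2\}$ for arbitrary half-lines $H_1,H_2$. This class is nonrandom and contains $0$. Every function (5) has the stated form of $D$.

We use two textbook facts from van der Vaart and Wellner (1996).

- If $\xi\in L_2(P)$, the functions $\xi1\{Z'\alpha\in H\}$, indexed by vectors $\alpha$ and half-lines $H$, form a VC-subgraph class with envelope $|\xi|$, and hence a Donsker class (Lemma 2.6.18 and Theorems 2.6.7 and 2.5.2).
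- For classes with a square-integrable envelope, the Donsker property is preserved by symmetric convex hulls, by sequential limits that hold both pointwise and in $L_2(P)$, and by finite sums (Theorems 2.10.2 and 2.10.3 and Example 2.10.7).

**Lemma 2.** *The class $\mathcal F$ is Donsker. Consequently,*

*(a) $\sup_{f\in\mathcal F}|\mathbb G_nf|=O_p(1)$;*

*(b) $\sup\{|\mathbb G_n(f-g)|:f,g\in\mathcal F,\ \|f-g\|_2\le\rho_n\}=o_p(1)$ whenever $\rho_n=o_p(1)$.*

*Proof.* Multiplying out, we can write each member of $\mathcal F$ as $\sum_\xi\xi\,g_\xi(U_\theta)$. Here $\xi$ runs over the finite list $1,Y,W_j,W_jY,W_jW_l$ of square-integrable variables, and each $g_\xi$ has supremum norm and total variation at most $C$. By the Jordan decomposition, $g_\xi$ is a fixed multiple of a difference of two nondecreasing functions with values in $[0,1]$. Any such function $g$ is the uniform limit of $N^{-1}\sum_{j=1}^N1\{g>j/N\}$, an average of indicators of half-lines. The two facts above show that $\mathcal F$ is Donsker. Parts (a) and (b) are the asymptotic tightness and equicontinuity of $\mathbb G_n$. $\square$

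#### A.3.3 Lemma for the population score

**Lemma 3.** *(a) The map $\theta\mapsto V_\theta$ is continuous from $\Theta$ to $L_2(P)$. For each $\theta\in\Theta$, almost surely,*

$$|\psi_\theta(U_\theta)-\psi_0(U_0)|+|e_\theta-\epsilon|\le C\|\theta-\theta_0\|.$$

*(b) The function $\phi$ is continuous on $\Theta$, and $\phi(\theta)=-B(\theta-\theta_0)+o(\|\theta-\theta_0\|)$.*

*Proof.* (a) Fix $\theta$ and let $\vartheta\to\theta$, so that $|U_\vartheta-U_\theta|\le h:=C\|\vartheta-\theta\|$. For a nondecreasing $g$ with values in $[0,1]$,

$$P|g(U_\vartheta)-g(U_\theta)|=\int_0^1P\big|1\{g(U_\vartheta)>s\}-1\{g(U_\theta)>s\}\big|\,ds\le\sup_tP\{|U_\theta-t|\le h\},$$

which tends to zero by R(ii). By R(iv) and the Jordan decomposition, both $m_\vartheta(U_\vartheta)-m_\vartheta(U_\theta)$ and $m_\theta(U_\vartheta)-m_\theta(U_\theta)$ tend to zero in $L_2(P)$. Since $m_\vartheta(U_\vartheta)$ is the best predictor of $W$ given $U_\vartheta$,

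$$\|W-m_\vartheta(U_\theta)\|_2=\|V_\vartheta\|_2+o(1)\le\|W-m_\theta(U_\vartheta)\|_2+o(1)=\|V_\theta\|_2+o(1).$$

The square of the left side equals $\|V_\theta\|_2^2+\|m_\vartheta(U_\theta)-m_\theta(U_\theta)\|_2^2$. Hence the last norm tends to zero, and $V_\vartheta\to V_\theta$.

Now put $\Delta_\theta=X'(\beta-\beta_0)+\psi_0(U_\theta)-\psi_0(U_0)$. Then

$$Y-X'\beta=\psi_0(U_\theta)+\epsilon-\Delta_\theta,\qquad|\Delta_\theta|\le C\|\theta-\theta_0\|.\tag{14}$$

It follows that $\psi_\theta(U_\theta)=\psi_0(U_\theta)-E[\Delta_\theta|U_\theta]$ and $e_\theta-\epsilon=E[\Delta_\theta|U_\theta]-\Delta_\theta$. These give the stated bound.

(b) The vector $V_\theta$ is orthogonal to $\epsilon$ and to functions of $U_\theta$. So (14) gives $\phi(\theta)=-T_\theta P(V_\theta\Delta_\theta)$, which is continuous by (a). Let $\dot W=(X',\psi_0'(U_0)Z')'$. By R(i)–(iii) and dominated convergence,

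$$\|\Delta_\theta-\dot W'T_0'(\theta-\theta_0)\|_2=o(\|\theta-\theta_0\|).$$

Since $V_\theta\to V_0$ in $L_2(P)$ and $T_\theta\to T_0$,

$$\phi(\theta)=-T_0P(V_0\dot W')T_0'(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$

Finally, $\dot W-\dot V$ is a function of $U_0$, so $P(V_0\dot W')=P(V_0\dot V')$ and the matrix above is $B$. $\square$
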